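# Second-order perturbation and the sparsification of matrices and graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sparsification changes the large singular values of a matrix only to second order, with no assumption on rank or gaps. Our main result is that every graph on $n$ vertices has a reweighted subgraph, with the same degrees and $O(n/\varepsilon)$ edges, whose random walk eigenvalues satisfy $|\tilde\mu_j^2-\mu_j^2|\le\varepsilon(1-\mu_j^2)$ for all $j$. Spectral sparsification gives this with $O(n/\varepsilon^2)$ edges. The new bound is optimal, even for the second eigenvalue alone.

## 1. Introduction

A large matrix is often sparsified for the sake of its spectrum. One wants its singular values or, if it comes from a graph, the spectral gap and the other small Laplacian eigenvalues. The usual guarantee takes two steps: bound the norm of the error, then apply Weyl's inequality. With $k$ entries per row, the first step cannot in general give better than $k^{-1/2}$, so accuracy $\varepsilon$ costs $\varepsilon^{-2}$ entries per row. This rate runs through both entrywise sampling [1, 14] and graph sparsification [2, 4, 6, 13, 16, 20].

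O'Rourke, Vu and Wang [18] found that the second step can lose a square. They proved this for one sampling rule and for matrices of small rank. The matrices of graphs are at the opposite extreme, since a constant fraction of their eigenvalues may be large.

In this paper, we show that the quadratic gain does not need low rank. It holds for every matrix and every independent sampling rule with probabilities at most $1/2$. For unweighted graphs, it lowers the number of edges from $n/\varepsilon^2$ to the optimal order $n/\varepsilon$. The same tools give sparse matrices whose leading singular values and vectors are exactly those of the input, and an application to matrix completion.

**Remark 1.** The constructions without logarithmic factors are deterministic. They take polynomially many steps, each consisting of exact linear algebra and a one-dimensional convex minimization. Our fast algorithms lose a factor $\log n$ in size.

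Section 2 states the results, and Section 3 proves the main one. The perturbation bounds are in Section 4, and matrix recovery is in Section 5. The appendices contain the remaining proofs.

### 1.1. Notation

Matrices are real. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $A^+$ for the pseudoinverse, and $\nu(A)$ for the largest Euclidean length of a row or column. An $N\times n$ matrix has $N\ge n$ and singular values $\sigma_1\ge\dots\ge\sigma_n$. These are the top $n$ eigenvalues of its *dilation* $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$.

A *reweighting* of $A$ is a matrix $(s_{ij}a_{ij})$ with all $s_{ij}\ge0$. A tilde marks a quantity belonging to the perturbed matrix. The standard basis vectors are $\mathbf e_u$. The constants $C,c>0$, and those in $O(\cdot)$, are absolute.

For a symmetric $n\times n$ matrix $H$ and $l\in\mathbb Z$, let $P_l=P_l(H)$ be the spectral projection onto the eigenvalues with $2^{l-1}\le|\lambda|<2^{l+2}$. Each nonzero eigenvalue lies in three of these bands, so

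$$\sum_l\operatorname{rank}P_l\le3n,\qquad \sum_l4^lP_l\preceq6H^2.\tag{1}$$

## 2. New results

We study the following question.

**Question 2.** How many entries must be kept in order to preserve all the large singular values, or eigenvalues, to accuracy $\varepsilon$?

Consider first independent sampling. Keep the entry $a_{ij}$ with probability $p_{ij}$, divide it by $p_{ij}$, and call the resulting matrix $S$. The rule studied in [18] is

$$p_{ij}=\frac m2\left(\frac{a_{ij}^2}{\|A\|_F^2}+\frac{|a_{ij}|}{\sum_{u,v}|a_{uv}|}\right),\qquad N\log 2N\le m\le\frac{\|A\|_F^2}{\max a_{uv}^2}.\tag{2}$$

For this rule, Weyl's inequality bounds the relative error in $\sigma_j$ by $O(\epsilon_j)$, where $\epsilon_j=\sigma_j^{-1}\|A\|_F\sqrt{N\log(2N)/m}$.

**Theorem 3** ([18, Theorem 5]). *Suppose that $\epsilon_1\le1$ and that $A$ has rank $r\le\frac14\log(N\log N/\sqrt m)$. For large $N,n$ and each $j\le r$, with probability at least $0.99$,*
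$$|\tilde\sigma_j/\sigma_j-1|=O(\sqrt j\,\epsilon_j^2).$$

For $\sigma_1$, the same paper allows somewhat larger rank if the singular vectors are delocalized. Our first theorem needs no hypothesis on the matrix.

**Theorem 4.** *Let $A$ be any $N\times n$ matrix, and let $0<p_{ij}\le1/2$ be arbitrary. Then*
$$\mathbb E\max_j|\tilde\sigma_j^2-\sigma_j^2|\le C\sqrt{\log2N}\;\mathbb E\|S-A\|^2,$$
*and the factor $\sqrt{\log 2N}$ is best possible. Under the rule (2), with probability at least $0.99$, all nonzero singular values satisfy $|\tilde\sigma_j/\sigma_j-1|=O(\epsilon_j^2/\sqrt{\log2N})$.*

We turn to graphs, allowing weights and signs. Let $A$ be a symmetric $n\times n$ matrix with zero diagonal and no zero row. Its nonzero entries are the *edges*. Let $D$ be the diagonal matrix of degrees $D_{uu}=\sum_v|a_{uv}|$, and let $1\ge\mu_1\ge\dots\ge\mu_n\ge-1$ be the eigenvalues of

$$W=D^{-1/2}AD^{-1/2}.$$

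For an ordinary graph these are the eigenvalues of the random walk, and $I-W$ is the normalized Laplacian.

Batson, Spielman and Srivastava [6] approximate the Laplacian quadratic form within $1\pm\varepsilon$ using $O(n/\varepsilon^2)$ edges, and this order is necessary. Lau, Wang and Zhou [16] also preserve the degrees and the form $I+W$. Versions for singular values appear in [2, 4]. Our main result shows that the eigenvalues are much cheaper than the quadratic form.

**Theorem 5.** *Suppose that the nonzero entries of $A$ have absolute values in $[1,w]$, and let $0<\varepsilon\le1$. There is a symmetric reweighting of $A$, with the same degrees and $O(\sqrt w\,n/\varepsilon)$ edges, such that for every $j$,*

$$|\tilde\mu_j-\mu_j|\le\frac{\varepsilon\,(1-|\mu_j|)}{|\mu_j|+\sqrt\varepsilon}\qquad\text{and}\qquad|\tilde\mu_j^2-\mu_j^2|\le\varepsilon(1-\mu_j^2).\tag{3}$$

*Moreover, $(1-\sqrt\varepsilon)(I-W)\preceq I-\tilde W\preceq(1+\sqrt\varepsilon)(I-W)$.*

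Thus, in any unweighted graph, $O(n/\varepsilon)$ edges preserve every normalized Laplacian eigenvalue in $[0,0.99]$ to *relative* error $\varepsilon$. The degrees and multiplicities are arbitrary. By dilation, the theorem also covers the normalized singular values of directed graphs and of rectangular rating matrices.

To our knowledge, no general bound better than $n/\varepsilon^2$ was known even for $\mu_2$. The spectral sketches of [10] have $n\varepsilon^{-1}\operatorname{polylog}n$ edges, but they preserve the quadratic form only at vectors fixed in advance. Submatrix sampling [7, 17] gives errors proportional to $\|W\|_F$, which equals $\sqrt{n/d}$ for a $d$-regular graph.

Theorem 5 is sharp, and the restriction on the weights is needed.

**Theorem 6.** *Let $0<\varepsilon\le1/60$.*

(i) *There are arbitrarily large unweighted graphs with $0.4\le\mu_2\le0.5$ for which every degree-preserving reweighting with $\tilde\mu_2\le\mu_2+\varepsilon$ has at least $n/(7\varepsilon)$ edges.*

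(ii) *There is a weighted graph with $w=O(\varepsilon^{-2})$ for which every degree-preserving reweighting satisfying (3) has at least $cn/\varepsilon^2$ edges.*

At the cost of a logarithm, the gain can be obtained quickly. In the next theorem, $L=D-A$ and $\tilde L$ are the Laplacians of the input and output. Both are normalized by the original degrees: $\lambda_j$ and $\tilde\lambda_j$ are the ordered eigenvalues of $D^{-1/2}LD^{-1/2}$ and $D^{-1/2}\tilde LD^{-1/2}$.

**Theorem 7.** *For an unweighted graph and $0<\varepsilon\le 1$, put $\alpha_j=\varepsilon/(|1-\lambda_j|+\sqrt\varepsilon)$. With probability $1-O(1/n)$, one can find a reweighted subgraph with $O(n\varepsilon^{-1}\log n)$ edges*

(i) *in nearly linear time, such that $|\tilde\lambda_j-\lambda_j|\le\alpha_j\lambda_j$ for all $j$; or*

(ii) *from $O(n\varepsilon^{-1}\log n)$ degree and adjacency list queries, such that $|\tilde\lambda_j-\lambda_j|\le\alpha_j$ for all $j$.*

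Finally, we return to arbitrary matrices. Let $\Lambda$ be the spectral norm of $(|a_{ij}|)$, so that $\|A\|\le\Lambda\le\|A\|_F$. Let $u_i,v_i$ be the left and right singular vectors of $A$.

**Theorem 8.** *For every integer $k\ge1$, every $N\times n$ matrix $A$ has a reweighting $S$ with $O(Nk)$ nonzero entries such that*

(a) *$|\tilde\sigma_j^2-\sigma_j^2|\le\Lambda^2/k+\Lambda\|A\|_F/\sqrt{Nk}$ for all $j$;*

(b) *$\|S-A\|\le\Lambda/\sqrt k$, and $Sv_i=\sigma_iu_i$, $S^Tu_i=\sigma_iv_i$ for all $i\le\min(k,n)$.*

By (b), the remaining singular values of $S$ are at most $2\|A\|_F/\sqrt k$. Above this level, the singular values and subspaces do not change at all. Sparsifiers with exact eigenpairs were studied for graphs in [5].

Suppose the nonzero entries of $A$ lie in $[1,w]$ and there are more than $Nk$ of them. Then $\Lambda=\|A\|\ge N^{-1}\sum a_{ij}\ge k$, so $\|A\|_F^2\le wN\Lambda^2/k$. The error in (a) is then at most $2\sqrt w\,\|A\|^2/k$, whatever the rank or stable rank.

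## 3. Proofs of Theorem 5 and Theorem 8

### 3.1. The intuition

An eigenvalue of size $\sigma$ interacts with distant eigenvalues only to second order. So the error matrix may have norm $\sqrt\varepsilon$, provided that its compression to the eigenvalues of size about $\sigma$ has norm $\varepsilon/\sigma$.

Accuracy $\delta$ on a space of dimension $r$ costs about $r/\delta^2$ edges. A $d$-regular graph has $\operatorname{tr}W^2=n/d$, so here $r=O(n/(d\sigma^2))$ and the cost is $O(n/(d\varepsilon^2))$. If $d\ge1/\varepsilon$, this is $O(n/\varepsilon)$. If $d<1/\varepsilon$, the graph is already sparse enough.

Two difficulties remain. One set of weights must serve all scales $\sigma$, without logarithmic loss. Also, an irregular graph can be dense and still have $\operatorname{tr}W^2$ of order $n$. Lemmas 10 and 11 deal with these in turn.

### 3.2. Proof of Theorem 5

The first lemma is proved in Section 4.

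**Lemma 9.** *Let $H,F$ be symmetric, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, and suppose that, for some $\eta>0$,*

$$\|F\|\le\sqrt\eta,\qquad\|P_lFP_l\|\le2^{-l}\eta\quad(l\in\mathbb Z).\tag{4}$$

*Let $\gamma(t)=1$. If $\|H\|\le1$ and $\eta\le1/144$, we also allow $\gamma(t)=1\pm t$. Then the eigenvalues of $\tilde H=H+\gamma(H)^{1/2}F\gamma(H)^{1/2}$ satisfy*

$$|\tilde\lambda_j-\lambda_j|\le\frac{12\eta\,\gamma(\lambda_j)}{|\lambda_j|+\sqrt\eta}.$$

*If $\gamma(\lambda_j)\le1$, then also $|\tilde\lambda_j-\lambda_j|(|\tilde\lambda_j|+|\lambda_j|)\le144\eta\,\gamma(\lambda_j)$.*

The second lemma says that the costs of several sparsification problems add. Its proof is in Appendix A.

**Lemma 10.** *Let $\mathcal E$ be a finite set. For finitely many $i$, let $(X_e^{(i)})_{e\in\mathcal E}$ be a family of positive semidefinite matrices with $\sum_eX_e^{(i)}\preceq I$, and let $0<\delta_i\le1$ be its tolerance. Define the cost*
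$$\rho=\sum_i\delta_i^{-2}\sum_e\operatorname{tr}X_e^{(i)}.$$
*Given $q\ge1$ homogeneous linear equations, there is $s\in[0,\infty)^{\mathcal E}$ with $O(\rho+q)$ nonzero coordinates such that $s-\mathbf 1$ satisfies the equations and*
$$\Big\|\sum_e(s_e-1)X_e^{(i)}\Big\|\le\delta_i\quad\text{for all }i.$$

Now let $A$ be as in Theorem 5. For an edge $e=uv$, set

$$b_e=\sqrt{|a_{uv}|}\,D^{-1/2}\big(\mathbf e_u-\operatorname{sgn}(a_{uv})\mathbf e_v\big),\qquad x_e=\big((I-W)^+\big)^{1/2}b_e.$$

Then $\sum_eb_eb_e^T=I-W$ and $\sum_ex_ex_e^T\preceq I$. The third lemma shows that edges between vertices of high degree carry little of the large eigenvalues, whatever the rest of the graph looks like.

**Lemma 11.** *Let $U$ be the set of vertices with at least $d$ neighbors. Then*
$$\sum_{e\subset U}\|Wx_e\|^2\le\frac{3wn}d.$$

*Proof.* Both sides add over components, so assume that the graph is connected and $U\neq\emptyset$. Let $V$ be the complement of $U$. The matrix $(|W_{uv}|)$ is irreducible with spectral radius $1$, so its restriction to $V$ has norm less than $1$. Hence $\|W_{VV}\|<1$, and we may define

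$$K=W_{UU}+W_{UV}(I-W_{VV})^{-1}W_{VU}\succeq W_{UU}.$$

The matrix $I-K$ is a Schur complement of $I-W$, so

$$y^T(I-K)y=\min\{z^T(I-W)z:\ z|_U=y\}.$$

This has two consequences. First, $B=\sum_{e\subset U}b_eb_e^T$, viewed as a matrix on $U$, satisfies $B\preceq I-K\preceq2I$. Second, let $e\subset U$. Maximizing $2b_e^Tz-z^T(I-W)z$ shows that $b_e$ lies in the range of $I-K$ and that

$$b_e^T(I-W)^+b_e=b_e^T(I-K)^+b_e.$$

Expand both sides using $\frac1{1-t}=1+t+\frac{t^2}{1-t}$, as in the resistance estimates of [22]. This gives

$$\|Wx_e\|^2=b_e^T(K-W_{UU})b_e+b_e^TK^2(I-K)^+b_e.$$

Both matrices on the right are positive semidefinite. Sum over $e\subset U$, using $B\preceq2I$ for the first and $B\preceq I-K$ for the second. As $W$ has zero diagonal,

$$\sum_{e\subset U}\|Wx_e\|^2\le2\operatorname{tr}K+\operatorname{tr}K^2.\tag{5}$$

By the Neumann series for $K$, replacing the entries of $A$ by their absolute values can only increase these two traces. So assume that they are nonnegative.

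Then $K$ is similar to $\Gamma\Pi$, where $\Gamma$ consists of the rows of $D^{-1}A$ indexed by $U$, and $\Pi_{vu}$ is the probability that the random walk from $v$ first visits $U$ at $u$, time zero included. Every entry of $\Gamma$ is at most $w/d$. For $i\ge1$, the matrix $M=\Pi(\Gamma\Pi)^{i-1}$ is nonnegative and has $n$ rows, each with sum $1$. Therefore

$$\operatorname{tr}K^i=\sum_{u,v}\Gamma_{uv}M_{vu}\le\frac{wn}d.$$

Substituting in (5) completes the proof. ∎

*Proof of Theorem 5.* Put $\eta=\varepsilon/144$, $d=\sqrt w/\varepsilon$ and $P_l=P_l(W)$. Let $U$ be as in Lemma 11. At most $nd$ edges are not contained in $U$, and we leave these unchanged.

On the edges inside $U$, consider the following families:

- $(x_ex_e^T)$, with tolerance $\sqrt\eta$;
- $(P_lx_ex_e^TP_l)$, with tolerance $2^{-l}\eta$, for each $l$ with $2^l\ge\sqrt\eta$ and $P_l\neq0$.

By (1) and Lemma 11, their total cost is at most

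$$\frac n\eta+\frac6{\eta^2}\sum_{e\subset U}\|Wx_e\|^2\le\frac n\eta+\frac{18wn}{d\eta^2}=O(\sqrt w\,n/\varepsilon).$$

Add the corresponding families for $-A$, which obey the same bound, and the $n$ equations $\sum_{e\ni u}(s_e-1)|a_e|=0$. Lemma 10 gives a reweighting with the same degrees and $O(\sqrt w\,n/\varepsilon)$ edges.

The matrix $F=-\sum_e(s_e-1)x_ex_e^T$ satisfies (4). (For $2^l<\sqrt\eta$, the second condition follows from the first.) Since the degrees are unchanged, $I-\tilde W=\sum_es_eb_eb_e^T$, and so

$$\tilde W=W+(I-W)^{1/2}F(I-W)^{1/2}.$$

This gives the last assertion of the theorem. Lemma 9 with $\gamma(t)=1-t$ gives (3) when $\mu_j\ge0$. The same argument for $-A$ gives (3) when $\mu_j<0$. ∎

### 3.3. Proof of Theorem 8

Assume $A\ne0$, and let $H=(h_{uv})$ be its dilation. Taking a Perron vector of $(|h_{uv}|)$ on each component, we find a positive vector $z$ with $\sum_v|h_{uv}|z_v\le\Lambda z_u$ for all $u$. For each edge $e=uv$ of $H$, put

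$$y_e=\sqrt{z_v/z_u}\,\mathbf e_u+\operatorname{sgn}(h_{uv})\sqrt{z_u/z_v}\,\mathbf e_v,\qquad X_e=\frac{|h_{uv}|}{2\Lambda}\,y_ey_e^T.$$

Then $2\Lambda\sum_eX_e$ equals $H$ plus a diagonal matrix with entries in $[0,\Lambda]$. Hence $\sum_eX_e\preceq I$.

Let $144\eta$ be the right-hand side of (a). Give the family $(X_e)$ tolerance $1/(24\sqrt k)$, at cost $O(Nk)$. For each nonzero $P_l=P_l(H)$, give the family $(P_lX_eP_l)$ tolerance $\min\{1,2^{-l-1}\eta/\Lambda\}$. By (1), these cost at most

$$\sum_l\Big(1+\frac{4^{l+1}\Lambda^2}{\eta^2}\Big)\operatorname{rank}P_l\le6N+\frac{48\Lambda^2\|A\|_F^2}{\eta^2}=O(Nk).$$

Require that $\sum_e(s_e-1)X_e$ have zero diagonal, and that $(S-A)v_i=0$ and $(S-A)^Tu_i=0$ for $i\le\min(k,n)$. These are $O(Nk)$ linear equations in $s-\mathbf 1$.

Apply Lemma 10. The matrix $F=2\Lambda\sum_e(s_e-1)X_e$ is the dilation of $S-A$. It has norm at most $\Lambda/(12\sqrt k)$, which gives (b). It also satisfies (4), so Lemma 9 with $\gamma=1$ gives (a). ∎

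## 4. General perturbation inequalities

Splitting an eigenvalue error into a compression and a second-order term is a known device [12, 18]. Lemma 9 does this band by band and allows relative errors.

*Proof of Lemma 9.* Fix $j$, and put $\sigma=|\lambda_j|$ and $\alpha=12\eta/(\sigma+\sqrt\eta)$. We claim that some spectral projection $P$ of $H$, which includes all eigenvalues within $\sigma/2$ of $\lambda_j$, satisfies

$$\pm F\preceq\alpha P+\frac\sigma4(I-P).\tag{6}$$

If $\sigma\le8\sqrt\eta$, take $P=I$. Otherwise take $P=P_l$ with $2^l\le\sigma<2^{l+1}$. For a vector $z$, write $a=\|Pz\|$ and $b=\|(I-P)z\|$. By (4),

$$|z^TFz|\le\frac{2\eta}\sigma a^2+2\sqrt\eta\,ab+\sqrt\eta\,b^2\le\frac{10\eta}\sigma a^2+\frac\sigma4b^2.$$

Since $10\eta/\sigma\le\alpha$, this proves (6).

It follows that $\tilde H\preceq H+\gamma(H)\big(\alpha P+\frac\sigma4(I-P)\big)$. The right-hand side is diagonal in an eigenbasis of $H$. Consider its $i$th diagonal entry for $i\ge j$.

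If $P$ includes $\lambda_i$, the entry is $\lambda_i+\alpha\gamma(\lambda_i)\le\lambda_j+\alpha\gamma(\lambda_j)$, because either $\gamma$ is constant or $\alpha\le1$. Otherwise $\lambda_i\le\lambda_j-\sigma/2$, and the entry is at most $\lambda_j$ because $\gamma(\lambda_i)\le2$.

The Courant–Fischer theorem now gives $\tilde\lambda_j\le\lambda_j+\alpha\gamma(\lambda_j)$. The lower bound follows in the same way from the other sign in (6) and the indices $i\le j$. For the last assertion, multiply by $|\tilde\lambda_j|+|\lambda_j|\le2\sigma+12\sqrt\eta$. ∎

For random noise, the compressions are small without any effort on our part. The reason is that a matrix with short rows has delocalized leading eigenspaces, an observation used in [7].

**Theorem 12.** *Let $H$ be any symmetric $n\times n$ matrix. Let $E$ be a random symmetric matrix with independent centered entries on and above the diagonal. The eigenvalues of $H$ and $H+E$ satisfy*

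$$\mathbb E\max_j|\tilde\lambda_j-\lambda_j|\big(|\tilde\lambda_j|+|\lambda_j|\big)\le C\Big(\mathbb E\|E\|^2+\sqrt{\log2n}\;\nu(H)\,\mathbb E\nu(E)\Big).$$

Weyl's inequality bounds the $j$th term by $\|E\|^2+2|\lambda_j|\|E\|$. Up to the logarithm, the theorem replaces the eigenvalue $|\lambda_j|$ by the length of a row.

*Proof.* Let $Z=\bigoplus_l2^lP_lEP_l$, acting on the direct sum of the ranges of the $P_l$. This space has dimension at most $3n$. Condition (4) holds with $F=E$ and $\eta=\|E\|^2+\|Z\|$, so it suffices to bound $\mathbb E\|Z\|$.

Write $Z=\sum_{u\le v}E_{uv}B_{uv}$ with deterministic $B_{uv}$. Symmetrization and the bound for matrix Rademacher series [21, Theorem 4.1.1] give

$$\mathbb E\|Z\|\le2\sqrt{2\log6n}\;\mathbb E\Big\|\sum_{u\le v}E_{uv}^2B_{uv}^2\Big\|^{1/2}.$$

Fix $l$ and put $y_u=P_l\mathbf e_u$. By (1), $4^l\|y_u\|^2\le6\nu(H)^2$. For $u<v$, the $l$th block of $B_{uv}$ is $2^l(y_uy_v^T+y_vy_u^T)$, whose square is at most $12\nu(H)^2(y_uy_u^T+y_vy_v^T)$. For $u=v$, the square of the block is at most $6\nu(H)^2y_uy_u^T$. Since $\sum_uy_uy_u^T=P_l$, we obtain

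$$\Big\|\sum_{u\le v}E_{uv}^2B_{uv}^2\Big\|\le12\,\nu(H)^2\nu(E)^2.\qquad∎$$

*Proof of Theorem 4.* Apply Theorem 12 to the dilations of $A$ and $E=S-A$. If $p_{ij}\le1/2$, then $|E_{ij}|\ge|a_{ij}|$ whether or not the entry is kept. Hence $\nu(A)\le\nu(E)\le\|E\|$, which gives the first bound.

Under (2), we have $\nu(A)^2\le N\|A\|_F^2/m$. By [18, Lemma 9], with probability at least $1-e^{-t}$,

$$\|E\|\le C\|A\|_F\Big(\sqrt{N/m}+\frac Nm\sqrt{\log N+t}\Big).$$

Thus $\mathbb E\|E\|^2=O(N\|A\|_F^2/m)$. The last assertion follows from Theorem 12 and Markov's inequality.

For sharpness, let $A$ be a direct sum of $2^b$ all-ones blocks of order $b$, and let $p_{ij}=1/2$. The blocks of $E$ are independent random sign matrices. Each has norm at most $C(\sqrt b+t)$ with probability at least $1-2e^{-t^2}$, so $\mathbb E\|E\|^2=O(b)$. The largest block sum of $E$ has expectation at least $cb^{3/2}$. Testing $S$ on vectors constant on that block gives $\mathbb E\tilde\sigma_1\ge b+c\sqrt b$. Hence $\mathbb E\tilde\sigma_1^2-\sigma_1^2\ge cb^{3/2}$, while $\log N$ has order $b$. ∎

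## 5. Matrix recovery

A standard way to recover a matrix from the entries in a set $\Omega$ is to minimize the nuclear norm $\|\cdot\|_*$ among all matrices with those entries [8]. Chen, Bhojanapalli, Sanghavi and Ward [9] showed that this recovers any matrix of rank $r$ from $O(Nr\log^2N)$ entries, sampled according to its leverage scores.

Theorem 8 reaches the order of the number of degrees of freedom, $r(N+n-r)$. As in [9], the choice of entries depends on the matrix.

**Theorem 13.** *For every $N\times n$ matrix $A$ of rank $r\ge1$, there is a set $\Omega$ of $O(Nr)$ positions such that $A$ is the unique matrix of least nuclear norm with its entries on $\Omega$.*

*Proof.* We construct a dual certificate in the sense of [8]. Let $A=U\Sigma V^T$ be a thin singular value decomposition. Apply Theorem 8 to $UV^T$ with $k=4r$. We obtain a matrix $UV^T+Z$ with $O(Nr)$ nonzero entries, where $ZV=0$, $U^TZ=0$ and $\|Z\|\le1/2$.

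For a matrix $B$, write $B'=(I-UU^T)B(I-VV^T)$. The space $\{B:B'=0\}$ has dimension at most $2Nr$, so its elements are determined by some $2Nr$ or fewer positions. Let $\Omega$ consist of these positions and the support of $UV^T+Z$.

If $B\ne0$ vanishes on $\Omega$, then $B'\ne0$ and $\langle UV^T,B\rangle=-\langle Z,B'\rangle$. The subgradient inequality for the nuclear norm gives

$$\|A+B\|_*\ge\|A\|_*+\langle UV^T,B\rangle+\|B'\|_*\ge\|A\|_*+\tfrac12\|B'\|_*>\|A\|_*.\qquad∎$$

## Appendix A. Proof of Lemma 10

We use repeated partial coloring, following Reis and Rothvoss [19], in the deterministic form with linear constraints due to Lau, Wang and Zhou [16]. The potential comes from [3, 6], weighted as in [11] so that traces replace dimensions. The added ingredient is the matrix $T$ below, which lets one potential enforce all the tolerances.

Put $X_e=\bigoplus_iX_e^{(i)}$ and $T=\bigoplus_i\delta_i^{-1}I$. Then $T\succeq I$ commutes with every $X_e$, and $\rho=\sum_e\operatorname{tr}T^2X_e$. We may assume $\rho>0$, by adding a scalar family of cost $1$.

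**Claim.** *Let $X_1,\dots,X_m\succeq0$ commute with $T\succeq I$, where $m\ge16$. Suppose that $\Sigma=\sum_eX_e\preceq2I$ and $\operatorname{tr}T^2\Sigma=\rho>0$. Every subspace $\mathcal H\subset\mathbb R^m$ of codimension at most $m/8$ contains some $x\in[-1,1]^m$ with at least $m/4$ coordinates equal to $\pm1$ and*
$$\Big\|T\sum_ex_eX_e\Big\|\le100\sqrt{\rho/m}.$$

*Proof.* Restrict to the range of $\Sigma$. Replace $X_e$ by $X_e\oplus X_e$ and $T$ by $T\oplus(-T)$. It now suffices to bound the largest eigenvalue of $Y(x)=T\sum_ex_eX_e$. Put $Q=T^2\Sigma\succ0$, which has trace $2\rho$, and $\kappa=\sqrt{2\rho/m}$. Define

$$\Phi(x)=\min_{t>\lambda_{\max}(Y(x))}\Big\{t+\frac1m\operatorname{tr}Q\,(tI-Y(x))^{-1}\Big\}.$$

Then $\Phi(x)\ge\lambda_{\max}(Y(x))$ and $\Phi(0)=2\kappa$.

Start at $x=0$. Suppose that fewer than $m/4$ coordinates of the current $x$ equal $\pm1$. Let $R=(tI-Y(x))^{-1}$ at the minimizing $t$. Stationarity gives $\operatorname{tr}QR^2=m$, and the Cauchy–Schwarz inequality then gives $\operatorname{tr}QR\le\kappa m$. Note that $R$ commutes with $T$. The nonnegative numbers

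$$f_e=\frac1m\operatorname{tr}(RQRX_e),\qquad g_e=\operatorname{tr}(T^2RX_e)$$

satisfy $\sum_ef_e\le2$ and $\sum_eg_e\le\kappa m$.

Consider the positive semidefinite quadratic form

$$\mathcal Q(y)=\frac1m\operatorname{tr}\big(RQR\,Y(y)R\,Y(y)\big).$$

Its $e$th diagonal entry is at most $f_eg_e$, because $\operatorname{tr}(MXM'X)\le\operatorname{tr}(MX)\operatorname{tr}(M'X)$ for $M,M',X\succeq0$.

At least $m/2$ coordinates have both $|x_e|<1$ and $g_e\le4\kappa$. On these coordinates, $\mathcal Q$ has trace at most $8\kappa$. The vectors $y\in\mathcal H$ supported there, with $y\perp x$ and $\operatorname{tr}(RQR\,Y(y))=0$, form a space of dimension at least $m/4$. It therefore contains a unit vector $y$ with $\mathcal Q(y)\le32\kappa/m$.

Write $Y=Y(y)$. Since $T^2\succeq I$,

$$\|R^{1/2}YR^{1/2}\|\le\sum_e|y_e|g_e\le4\kappa\sqrt m.$$

For $0<h\le1/(8\kappa\sqrt m)$, it follows that

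$$0\prec(R^{-1}-hY)^{-1}\preceq R+hRYR+2h^2RYRYR.$$

Using the same $t$ in the definition of $\Phi$, we get

$$\Phi(x+hy)\le\Phi(x)+\frac{64\kappa h^2}m,\qquad\|x+hy\|^2=\|x\|^2+h^2.$$

Move by the largest such $h$ that keeps $x$ in the cube. Each move either fixes a new coordinate at $\pm1$ or adds $1/(128\rho)$ to $\|x\|^2\le m$. So the process stops after at most $m+128\rho m$ moves, with $\Phi(x)\le66\kappa\le100\sqrt{\rho/m}$. ∎

To prove the lemma, start from $s=\mathbf 1$ and put $m_0=1600^2\rho+8(q+1)$. While $s$ has $m\ge m_0$ nonzero coordinates, apply the claim to the corresponding matrices $s_eX_e$. Define $\mathcal H$ by requiring that the vector $(s_ex_e)$ satisfy the $q$ given equations, and that $\sum_es_ex_e\operatorname{tr}T^2X_e=0$.

After changing the sign of $x$ if necessary, at least $m/8$ of its coordinates equal $-1$. Replace $s_e$ by $s_e(1+x_e)$. The support shrinks to at most $7m/8$, and $\sum_es_e\operatorname{tr}T^2X_e$ remains $\rho$. At every stage,

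$$\Big\|T\sum_e(s_e-1)X_e\Big\|\le100\sqrt{\rho/m_0}\sum_{i\ge0}(7/8)^{i/2}\le1.$$

In particular $\sum_es_eX_e\preceq2I$, so the claim applies again. The final $s$ has the required properties. ∎

## Appendix B. Proof of Theorem 6

Both examples are regular, so $\tilde W$ is symmetric and stochastic.

(i) Let $b\ge1+1/\varepsilon$. Take the $n=b^2$ points of a $b\times b$ grid, and join two points if they lie on a common line, that is, a row or a column. The adjacency eigenvalues are $2b-2$, $b-2$ and $-2$, so $\mu_2=(b-2)/(2b-2)$. The projection onto its eigenspace has rank $2b-2$ and equals

$$P=\frac1b\sum_{\ell}\mathbf 1_\ell\mathbf 1_\ell^T-\frac2n\mathbf 1\mathbf 1^T,$$

where $\ell$ runs over the $2b$ lines.

Let $\tilde W$ have $m$ edges. Each edge lies on exactly one line, so $\operatorname{tr}P\tilde W=b-2$.

Fix a vertex $u$. The two lines through $u$ give values of $(\tilde W\mathbf 1_\ell)(u)$ that sum to $1$. Each other line contains exactly one neighbor of $u$, and each neighbor occurs once in this way. Hence

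$$\sum_\ell(\tilde W\mathbf 1_\ell)(u)^2\ge\frac12+\sum_v\tilde W_{uv}^2.$$

By the Cauchy–Schwarz inequality, $\sum_{u,v}\tilde W_{uv}^2\ge n^2/(2m)$. Therefore $\operatorname{tr}P\tilde W^2\ge b/2+bn/(2m)-2$.

Define a random variable $\xi$ by $\mathbb Ef(\xi)=\operatorname{tr}(Pf(\tilde W))/(2b-2)$. Since $P\mathbf 1=0$, it takes values in $[-1,\tilde\mu_2]$. The two trace computations give

$$\mathbb E\xi=\mu_2,\qquad\operatorname{Var}\xi\ge\frac b{4(b-1)}\Big(\frac nm-\frac1{b-1}\Big).$$

On the other hand, $\mathbb E(\tilde\mu_2-\xi)(1+\xi)\ge0$ gives

$$\operatorname{Var}\xi\le(\tilde\mu_2-\mu_2)(1+\mu_2)\le\tfrac32\varepsilon.$$

Thus $n/m\le7\varepsilon$.

(ii) Let $n$ be the least even integer with $n\ge\varepsilon^{-2}$. In the complete graph, give weight $n$ to the edges of a perfect matching and weight $1$ to the others. The eigenvalues of $W$ on $\mathbf 1^\perp$ are $\pm\frac12-\frac1{2(n-1)}$. So (3) implies

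$$\Big\|\tilde W^2-\frac14I-\frac3{4n}\mathbf 1\mathbf 1^T\Big\|\le2\varepsilon,$$

and each row of $\tilde W^2-I/4$ has length at most $3\varepsilon$.

Fix $u$. The diagonal entry gives $0.2\le\sum_v\tilde W_{uv}^2\le0.3$, so the largest entry $\tilde W_{uu'}$ of this row lies in $[0.2,0.6]$. For $v\ne u'$ we have $(\tilde W^2)_{u'v}\ge\tilde W_{uv}/5$. Hence

$$\sum_{v\ne u'}\tilde W_{uv}^2\le225\varepsilon^2,\qquad\sum_{v\ne u'}\tilde W_{uv}\ge0.4.$$

By the Cauchy–Schwarz inequality, $u$ has at least $c/\varepsilon^2$ neighbors. ∎

## Appendix C. Proof of Theorem 7

Let $U$ be the set of vertices of degree $d_u\ge1/\varepsilon$. Keep the at most $n/\varepsilon$ edges not contained in $U$. Suppose that vectors $y_e$ satisfy $\sum_ey_ey_e^T\preceq I$. Keep each edge inside $U$ independently, with weight $s_e=1/p_e$ and probability

$$p_e\ge\min\Big\{1,\ C\log n\Big(\frac{\|y_e\|^2}\varepsilon+\frac{\|Wy_e\|^2}{\varepsilon^2}\Big)\Big\}.\tag{7}$$

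Consider the two kinds of families in the proof of Theorem 5, with $y_e$ in place of $x_e$ and with tolerances halved. For such a family $(X_e)$ with tolerance $\delta$, (1) and (7) give $\|X_e\|/p_e\le\theta:=\delta^2/(15\log n)$ whenever $p_e<1$, provided $C$ is large.

The centered matrices $(s_e-1)X_e$ then have norms at most $\theta$ and total variance at most $\theta I$. The matrix Bernstein inequality [21, Theorem 6.1.1] gives

$$\mathbb P\Big(\Big\|\sum_e(s_e-1)X_e\Big\|>\delta\Big)\le2n\,e^{-\delta^2/(3\theta)}=2n^{-4}.$$

There are at most $3n+1$ families. So $2\sum_e(s_e-1)y_ey_e^T$ satisfies (4), with $\eta=\varepsilon/144$, with probability $1-O(n^{-3})$.

(i) Take $y_e=x_e$ and apply Lemma 9 with $\gamma(t)=1-t$. By Lemma 11, the right-hand sides of (7) sum to $O(n\varepsilon^{-1}\log n)$. It remains to compute them up to a constant factor, which we do as in [20].

For $e=uv$, both $\|x_e\|^2$ and $\|Wx_e\|^2$ have the form $z^TL^+z$, with $z=\mathbf e_u-\mathbf e_v$ and $z=AD^{-1}(\mathbf e_u-\mathbf e_v)$ respectively. By [15], in nearly linear time and with high probability one finds $\hat L$ such that $\frac12L\preceq\hat L\preceq\frac32L$ and $\hat L^+$ can be applied in nearly linear time.

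Let $B$ be the incidence matrix, so that $L=B^TB$. Let $G$ be a normalized Gaussian matrix with $O(\log n)$ rows. With high probability, $\|GB\hat L^+z\|^2$ is within a constant factor of $z^TL^+z$ for all the vectors $z$ above. The matrices $GB\hat L^+$ and $GB\hat L^+AD^{-1}$ can be formed in nearly linear time. Each estimate is the squared distance between two columns of one of them.

(ii) Take $y_e=b_e/\sqrt2$ and apply Lemma 9 with $\gamma=1$. Read all degrees, and the adjacency lists of the vertices outside $U$. This takes $O(n/\varepsilon)$ queries and determines, for each $u\in U$,

$$c_u=\varepsilon+\frac1{d_u}\sum_{v\sim u,\ v\notin U}\frac1{d_v}\ \ge\ \|W\mathbf e_u\|^2.$$

Note that $\sum_{u\in U}c_u\le2\varepsilon n$. For $e=uv\subset U$,

$$\frac{\|y_e\|^2}\varepsilon+\frac{\|Wy_e\|^2}{\varepsilon^2}\le\frac2{\varepsilon^2}\Big(\frac{c_u}{d_u}+\frac{c_v}{d_v}\Big).$$

Query each position in the list of $u\in U$ independently with probability $q_u=\min\{1,\,4Cc_u\log n/(\varepsilon^2d_u)\}$. The edge $uv$ is found with the known probability $p_e=q_u+q_v-q_uq_v\ge\max(q_u,q_v)$, which satisfies (7). The expected number of these queries is $\sum_uq_ud_u=O(n\varepsilon^{-1}\log n)$.

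In both parts, Chernoff's inequality turns the bound on the expected size into the stated one. ∎
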